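# Strong Minimality of Abnormal Geodesics at the First Conjugate Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a corank 1 abnormal geodesic of a rank 2 distribution which has no self-intersections, satisfies the Strong Generalized Legendre Condition and ends exactly at its first conjugate point. We construct a function on the kernel of the second variation whose positivity away from zero is sufficient, and whose nonnegativity is necessary, for $W_{1,1}$-local length minimality. Under a condition on this kernel which holds for all Engel structures, the geodesic is rigid, yet it is minimal for one nonempty open set of metrics and nonminimal for another. When the function is positive, we compute the first-order asymptotics of the local distance at the conjugate point. For left-invariant Engel structures the threshold between minimality and nonminimality is found explicitly.

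## 1 Introduction

Let $\mathcal D$ be a rank 2 distribution with a smooth metric. Since the works of Montgomery [12] and of Liu and Sussmann [11] it has been known that an abnormal geodesic of $\mathcal D$ can minimize length for reasons unrelated to the metric. Agrachev and Sarychev [3] proved this for long arcs. Under the Strong Generalized Legendre Condition, a nonselfintersecting abnormal geodesic without conjugate points on $(0,T]$ is strongly ($=W_{1,1}$-locally) minimal for every metric. For generic geodesics they also showed that the intervals of strong minimality and of rigidity have the same right end, the first conjugate point. Their Theorems 5 and 6.1 leave out this point itself.

We ask whether strong minimality is still independent of the metric at the first conjugate point. It is not, and we determine how the metric enters.

In the classical calculus of variations a conjugate end-point is examined by means of the third variation, and minimality fails unless that variation vanishes (see [8]). Here the mechanism is different. An element $w$ of the kernel of the second variation usually has jumps at the end-points. Displacing the geodesic by $\varepsilon w$ changes its length by $\varepsilon\ell(w)$, where $\ell$ is linear. The displaced curve must then be joined to the end-points, and this costs length of the same order $\varepsilon$. The joining arcs must also balance the third variation. The cheapest ones turn out to be arcs of Euler's soliton elastica, with an explicit total cost $\varepsilon\mathcal E(w)$.

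For corank 1 geodesics we prove that the sign of $\ell+\mathcal E$ decides strong minimality. Only the borderline case, in which its minimum on the unit sphere of the kernel is zero, is left open. If every nonzero element of the kernel has a jump, both answers occur on open sets of metrics, and the union of these sets is dense.

Let us indicate the closest earlier results. Rigidity is treated in [9, 4]. Trélat [14] studied accessibility sets along an abnormal trajectory and its optimality on either side of a conjugate time. The normal form of Agrachev and Boarotto [1] assumes that the end-point is not conjugate, and the theorems of Boarotto [6] concern short arcs. Dependence of minimality on the metric was found by Paddeu and Socionovo [13] at points where the Legendre condition degenerates. A criterion for a class of such points in dimension 3 is given in [7]. Here the Legendre condition is strict everywhere. Beschastnyi and Medvedev [5] computed the conjugate times of left-invariant Engel structures. Their Corollary 1 counts a strictly abnormal geodesic as nonminimal at the conjugate time. Theorem 5 below shows that this end-point assertion needs correction.

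Section 2 introduces coordinates and a sharp inequality for plane curves. In Section 3 we expand the end-point and the length. Section 4 states the basic Theorem 1 and derives from it the minimality conditions, the comparison with rigidity and the asymptotics of the distance. Section 5 deals with Engel structures, and Theorem 1 is proved in Section 6.

## 2 Preliminaries

All data are $C^\infty$, and $\mathcal D$ is a rank 2 distribution on an $n$-dimensional manifold $M$. A Lipschitzian path tangent to $\mathcal D$ is *admissible*. It is *strongly minimal* if no admissible path with the same end-points in some $W_{1,1}$-neighborhood of it is shorter. It is *rigid* if all admissible paths with the same end-points in some $W_{1,\infty}$-neighborhood are reparametrizations of it.

Let $\hat q:[0,T]\to M$ be an abnormal geodesic path from $q^0$ to $q^1$, parametrized by arc length, with covector $\hat\psi(t)$. We use the terminology of [3] and assume throughout:

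**(A)** *The path $\hat q$ is nonselfintersecting, has corank 1 and satisfies the Strong Generalized Legendre Condition. Its second variation is nonnegative.*

The last requirement holds up to and including the first conjugate point [3, Section 4].

The pair $(\hat q,\hat\psi)$ is an integral curve of a smooth line field on $(\mathcal D^2)^\perp\setminus(\mathcal D^3)^\perp$ (see [11]), so we may extend it slightly beyond $[0,T]$. Take a section $g$ of $\mathcal D$ which along the path is a unit normal to it. Take also a hypersurface which contains the path and is transversal to $g$, with coordinates $(t,y)$ in which the path is the $t$-axis. The flow of $g$ supplies one more coordinate $x$. Then $\hat q(t)=(t,0,0)$, and $\mathcal D$ is spanned by
$$f=\partial_t+F(t,x,y)\,\partial_y,\qquad g=\partial_x .$$
Choosing $y$ constant on the trajectories of $f$ in $\{x=0\}$, we get $F(t,0,y)=0$.

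Put $B(t)=F_x(t,0,0)$. The abnormal covectors along $\hat q$ are the constant forms $\psi\,dy$ with $\psi B\equiv0$. Hence, after a linear change, $y=(\xi,z)\in\mathbb R^{n-3}\times\mathbb R$, $\hat\psi=-dz/2$, and the vectors $B(t)$, $0\le t\le T$, span $\{z=0\}$. The last component of $F$ is
$$F^z=\gamma(t)x^2+x\,a(t)y+O(|(x,y)|^3),\tag{2.1}$$
where $a(t)$ is a row vector and $\gamma=\hat\psi\cdot[g,[f,g]]$. The Strong Generalized Legendre Condition says that $\gamma>0$. We put $\gamma^*=\max_{[0,T]}\gamma$ and, for small $\delta>0$,
$$\mathcal O_\delta=\{-\delta<t<T+\delta,\ |x|<\delta,\ |y|<\delta\}.$$

From now on a *path* is an admissible path in such a tube starting at $q^0$. It is determined by its projection $(t,x)$, since $dy=F\,dt$. The coordinate $t$ need not be monotone, and integrals with respect to $dt$ along a path are line integrals. Unless stated otherwise, paths are parametrized by $s\in[0,T]$ so that the projection has constant Euclidean speed $\nu$. The norm of $L_2[0,T]$ is denoted by $\|\cdot\|$.

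The *excess* of a plane curve is its Euclidean length minus the increment of $t$. For a path $q$, let $E(q)$ be the excess of its projection, and put
$$r(q)=E(q)+\|x\|,\qquad \Delta(q)=\operatorname{length}(q)-\operatorname{length}(\hat q|_{[0,T]}).$$
We have $\int(\nu-\dot t)\,ds=E$ and $\dot x^2\le2\nu(\nu-\dot t)$. Therefore, if $r(q)+|t(T)-T|=O(\varepsilon)$ and $\varepsilon\to0$, then $\nu=1+O(\varepsilon)$ and
$$\int_0^T|\dot t-1|\,ds=O(\varepsilon),\qquad \|\dot t-1\|+\|\dot x\|=O(\varepsilon^{1/2}).\tag{2.2}$$
In particular, $t(s)=s+O(\varepsilon)$ and $q\to\hat q$ in $W_{1,1}$.

Define
$$Z(h,E)=\frac{h^4}{8E}-\frac{h^2E}{4}-\frac{E^3}{24}\quad(E>0),$$
with $Z(0,0)=0$ and $Z(h,0)=+\infty$ for $h\ne0$. This function is lower semicontinuous, homogeneous of degree 3 and strictly decreasing in $E$.

**Lemma 2.1 (Sharp Inequality for Plane Curves).** *Let a Lipschitzian plane curve $(t,v)$ of excess $E$ have one end on the line $v=h$ and the other on the axis $v=0$. Then*
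$$\int v^2dt\ge Z(h,E).$$
*If $Z(h,E)<\infty$, there are curves joining these lines, in either order, whose excess and integral are arbitrarily close to $E$ and $Z(h,E)$.*

*Proof.* Reflections and reversal of the curve allow us to assume that it starts at height $h\ge0$. The case $E=0$ is trivial. Parametrize by arc length and let $e$ be the running excess, so that $\dot e=1-\dot t$ and $\dot v^2=(1+\dot t)\dot e$. Put $m=m_0-e$, where $m_0=(E^2-h^2)/(2E)$. The arithmetic-geometric mean inequality gives
$$2mv\dot v\le v^2(1+\dot t)+m^2\dot e,$$
which is equivalent to
$$2v^2\dot t\ge\frac d{ds}\Big(mv^2+\frac{m^3}3\Big).$$
The integral of the right-hand side is $-m_0h^2+\big((m_0-E)^3-m_0^3\big)/3=2Z(h,E)$.

Now let $A=(h^2+E^2)/(2E)$ and $A\tanh\theta_0=-m_0$, with $\theta_0=-\infty$ if $h=0$. The curve
$$t=A(\theta/2-\tanh\theta),\qquad v=A/\cosh\theta,\qquad \theta\ge\theta_0,$$
starts at height $h$ and has excess $E$. Along it $m=-A\tanh\theta$, and the inequality above is an equality. It remains to cut off its infinite tails far away and to join the cuts to the axis by vertical segments. $\square$

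**Remark.** Estimating the abnormal coordinate by the cube of the excess goes back to [11]. The extremal curve is Euler's soliton, which is among the projections of the flat Martinet geodesics [2].

## 3 The Variations along an Abnormal Geodesic at a Conjugate Point

For $w\in L_2[0,T]$ put
$$y_w(s)=\int_0^sBw,\qquad K(w)=\int_0^Tw\,a\,y_w,\qquad Q(w)=\int_0^T\gamma w^2+K(w).$$
Let $H=\{w:y_w(T)=0\}$. By (2.1), $Q$ is the quadratic part of $z(T)$ as a function of $x(\cdot)$. Thus $Q|_H$ is, up to a constant factor, the extended second variation (4.16)–(4.17) of [3]. The use of $x$ as a control is Goh's transformation [10].

By (A), $Q|_H\ge0$. Let $N$ be its kernel and $\pi$ the orthogonal projection of $L_2$ onto $N$. The instant $T$ is conjugate exactly when $N\ne0$.

By the multiplier rule, for $w\in N$ there is a unique row vector function $p_w$ such that
$$2\gamma w+ay_w+p_wB=0,\qquad \dot p_w=-wa,\qquad p_w(T)\partial_z=0.\tag{3.1}$$
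So $(y_w,p_w)$ solves a linear differential equation with smooth coefficients. Hence $N$ is finite-dimensional, and its elements are smooth and extend beyond $[0,T]$ as solutions of (3.1). We call $w(0)$ and $w(T)$ the *jumps* of $w$.

The form $K$ is sequentially weakly continuous. Consequently, for some $c>0$,
$$Q(u)\ge c\|u\|^2-c^{-1}\big(|y_u(T)|^2+\|\pi u\|^2\big),\qquad u\in L_2.\tag{3.2}$$
Indeed, otherwise take unit vectors $u_j$ violating (3.2) with $c=1/j$. A weak limit $u_*$ of a subsequence lies in $H\cap N^\perp$ and has $Q(u_*)\le0$, so $u_*=0$. Then $\liminf Q(u_j)\ge\min\gamma>0$ along that subsequence, a contradiction.

Next we define the third variation. Fix $\phi_1,\dots,\phi_{n-3}\in C_c^\infty(0,T)$ with $\int_0^TB\phi_i=\partial_{\xi_i}$. For small $w\in N$ the implicit function theorem gives
$$X_w=w+\sum\mu_i(w)\phi_i,\qquad \mu_i(w)=O(\|w\|^2),$$
such that the solution $Y_w$ of $\dot Y=F(t,X_w,Y)$, $Y(0)=0$, has zero $\xi$-component at $T$. Clearly $Y_w=y_w+O(\|w\|^2)$. Since $Q(w)=0$,
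$$Y_w(T)=\big(0,\ C(w)+O(\|w\|^4)\big)\tag{3.3}$$
for a cubic form $C$ on $N$.

We shall also move the end-point. For $b=(\tau,\bar x,\bar\xi,\bar z)\in\mathbb R^n$ put
$$q^1_\varepsilon(b)=(T+\varepsilon\tau,\ \varepsilon\bar x,\ \varepsilon^2\bar\xi,\ \varepsilon^3\bar z),$$
$$C_b(w)=C(w)-\tau\gamma(T)w(T)^2-p_w(T)\bar\xi-\bar z .$$

**Lemma 3.1 (Expansion of the End-Point).** *Let $w\in N$ and $b$ range over bounded sets, and let $\varepsilon\ge0$. Consider a path with any parametrization by $[0,T]$ such that $|\dot t|\le2$, and put*
$$u=x-X_{\varepsilon w}(t),\qquad \eta=y-Y_{\varepsilon w}(t).$$
*As $\varepsilon+\|\dot t-1\|+\|x\|_\infty\to0$, we have*
$$\int|d\eta-B(t)u\,dt|=O(\varepsilon\|u\|+\|u\|^2),\qquad\|\eta-y_u\|_\infty=o(\|u\|).\tag{3.4}$$
*If the end-point has the same coordinates $t,\xi$ as $q^1_\varepsilon(b)$, then also $y_u(T)=O(\varepsilon^2)+o(\|u\|)$ and*
$$z(T)-\varepsilon^3\bar z=\varepsilon^3C_b(w)+\int\gamma(t)u^2dt+K(u)+O(\varepsilon^4+\varepsilon^2\|u\|)+o(\|u\|^2).\tag{3.5}$$

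*Proof.* Write $X,Y$ for $X_{\varepsilon w},Y_{\varepsilon w}$. Then
$$d\eta=\big(F(t,X+u,Y+\eta)-F(t,X,Y)\big)dt,\qquad\eta(0)=0.$$
Gronwall's inequality gives $\|\eta\|_\infty=O(\|u\|)$. The gradient of $F-xB$ in $(x,y)$ is $O(|(x,y)|)$, which gives the first estimate in (3.4). The second follows because $B(t)\dot t\to B$ in $L_2$.

By (2.1), $d\eta^z$ equals $dt$ times
$$\gamma u^2+ua\eta+\varepsilon\big(2\gamma wu+uay_w+wa\eta\big)+O\big((\varepsilon+|u|+|\eta|)^2(|u|+|\eta|)\big),$$
where $\gamma,a,w,y_w$ are evaluated at $t$. By (3.1),
$$\big(2\gamma wu+uay_w+wa\eta\big)dt=-d(p_w\eta)+p_w(d\eta-Bu\,dt).$$
Integrating, and using (3.4) and $\|u\|_\infty\to0$, we obtain
$$\eta^z(T)+\varepsilon p_w(t(T))\eta(T)=\int\gamma(t)u^2dt+K(u)+O(\varepsilon^2\|u\|)+o(\|u\|^2).\tag{3.6}$$

Now continue $Y$ from $T$ to $T+\varepsilon\tau$, starting from (3.3). Under the end-point assumption this gives
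$$\eta^\xi(T)=\varepsilon^2\big(\bar\xi-\tau w(T)B(T)\big)+O(\varepsilon^3),$$
$$\eta^z(T)=z(T)-\varepsilon^3\big(C(w)+\tau\gamma(T)w(T)^2\big)+O(\varepsilon^4).$$
The first equality and (3.4) give the estimate of $y_u(T)$, whose $z$-component is zero. In (3.6) we may replace $p_w(t(T))$ by $p_w(T)$ with an error $O(\varepsilon^2\|u\|)$. Since $p_w(T)\partial_z=0$ and $p_w(T)B(T)=-2\gamma(T)w(T)$, we arrive at (3.5). $\square$

The first variation of length is the continuous linear functional
$$\ell(w)=\int_0^T\big(w\,\partial_x|f|+y_w\cdot\partial_y|f|\big)dt,\tag{3.7}$$
where $|f|$ is the norm of $f$ in the given metric and its derivatives are taken at $(t,0,0)$.

**Lemma 3.2 (Expansion of the Length).**

*(1) If $r(q)+|t(T)-T|=O(\varepsilon)$, then $\Delta(q)=t(T)-T+E(q)+\ell(x)+o(\varepsilon)$.*

*(2) Let another metric be at a small $C^1$-distance $\theta$ from the given one on $\overline{\mathcal O}_\delta$, and let $\Delta'$ be its length increment. Then $\Delta'(q)-\Delta(q)=O(\theta\,r(q))$, uniformly over the paths from $q^0$ to $q^1$.*

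*Proof.* Let $\sigma$ be the arc length of the projection and $\alpha$ its angle with the $t$-axis, so that $E=\int(1-\cos\alpha)\,d\sigma$. For a function $L(q,\alpha)$ which is $2\pi$-periodic in $\alpha$, Taylor's formula at $\alpha=0$ gives
$$\int L\,d\sigma=\int L(q,0)\,dt+\int L_\alpha(q,0)\,dx+O\Big(E\max_s\|L(q(s),\cdot)\|_{C^2}\Big).\tag{3.8}$$

(1) Take $L=|f\cos\alpha+g\sin\alpha|-1$, which vanishes on the $t$-axis. The last term of (3.8) is $o(\varepsilon)$, and the second is $O(\|x\|\|\dot x\|)=o(\varepsilon)$. Formula (3.4) with $w=0$ gives $y=y_x+o(\varepsilon)$. By (2.2) the first term is therefore $\ell(x)+o(\varepsilon)$.

(2) If $E\ge1$, the difference is $O(\theta(T+E))=O(\theta E)$. If $E\le1$, apply (3.8) to the difference $L$ of the two length integrands. Replacing $q$ by $(t,0,0)$ in the two integrals on the right costs $O(\theta\|x\|)$. The first then becomes the change in the length of $\hat q$. The second is $O(\theta\|x\|)$ after integration by parts. $\square$

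## 4 Main Results

For $w\in N$ let $\mathcal E_b(w)$ be the minimum of $E_0+E_1+E_2$ over all $E_0,E_1,E_2\ge0$ such that
$$C_b(w)+\gamma(0)Z\big(w(0),E_0\big)+\gamma(T)Z\big(w(T)-\bar x,E_1\big)-\frac{\gamma^*}{24}E_2^3\le0.\tag{4.1}$$
These triples form a nonempty closed set, so the minimum exists. The three numbers will be the excesses spent near $q^0$, near $q^1$ and in the interior. Put
$$\mathcal E=\mathcal E_0,\qquad \Lambda(w)=\ell(w)+\mathcal E(w).$$
Both functions are positively homogeneous of degree 1, and $\mathcal E(w)>0$ whenever $w$ has a nonzero jump.

**Theorem 1 (Asymptotics of Neighboring Paths).** *Assume (A).*

*(a) Let $\varepsilon_j\to0+$ and $b_j\to b$. Let the paths $q_j$ end at $q^1_{\varepsilon_j}(b_j)$, with $r(q_j)=O(\varepsilon_j)$. Then, along a subsequence,*
$$x_j/\varepsilon_j\to w\in N\ \text{ in }L_2,\qquad E(q_j)/\varepsilon_j\to e\ge\mathcal E_b(w).$$

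*(b) Let $w\in N$ and $e'>\mathcal E_b(w)$. For all small $\varepsilon>0$ there are paths $q_\varepsilon$ ending at $q^1_\varepsilon(b)$ such that $x_\varepsilon/\varepsilon\to w$ in $L_2$ and $E(q_\varepsilon)/\varepsilon\to e$ for some $e<e'$.*

*In both cases $\Delta/\varepsilon\to\tau+\ell(w)+e$.*

We postpone the proof to Section 6 and first draw the consequences.

**Theorem 2 (Conditions of Strong Minimality).** *Assume (A).*

*(1) If $\Lambda>0$ on $N\setminus0$, then in some tube $\mathcal O_\delta$ the path $\hat q$ is, up to reparametrization, the unique shortest path from $q^0$ to $q^1$. In particular, it is strongly minimal.*

*(2) If $\Lambda(w)<0$ for some $w\in N$, then $\hat q$ is not strongly minimal.*

*Each conclusion remains true for all metrics sufficiently $C^1$-close to the given one.*

*Proof.* (1) Put $[q]=|t(T)-T|+|x(T)|+|\xi(T)|^{1/2}+|z(T)|^{1/3}$. We claim that, for some $\delta>0$,
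$$\Delta(q)\ge\delta\,r(q)\quad\text{for all paths in }\mathcal O_\delta\text{ with }[q]\le\delta\min(1,r(q)).\tag{4.2}$$
Otherwise take a counterexample $q_j$ for each $\delta=1/j$, and put $\varepsilon_j=r(q_j)$. This number is positive, since $r=[q]=0$ forces $q=\hat q$. We have $\|x_j\|=O(1/j)$ and
$$\big(1-O(1/j)\big)\big(T-1/j+E(q_j)\big)\le\operatorname{length}(q_j)<T+r(q_j)/j .$$
Hence $\varepsilon_j\to0$. Theorem 1(a) applies with $b=0$ and gives
$$e+\|w\|=1,\qquad e\ge\mathcal E(w),\qquad \ell(w)+e\le0 .$$
Thus $w\ne0$ and $\Lambda(w)\le0$, a contradiction. For paths ending at $q^1$, inequality (4.2) gives the assertion.

(2) Apply Theorem 1(b) with $b=0$ and $e'=-\ell(w)$. The resulting paths end at $q^1$ and satisfy $r=O(\varepsilon)$ and $\Delta\le-c\varepsilon$ with $c>0$. They tend to $\hat q$ in $W_{1,1}$ by (2.2).

In both cases $|\Delta|$ is bounded below by a positive multiple of $r$. Lemma 3.2(2) therefore gives the last assertion. $\square$

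We now introduce a condition on the kernel:

**(J)** *$N\ne0$, and every nonzero $w\in N$ has a nonzero jump.*

The second variation is intrinsic, and the jumps represent the end values of the variation field in $\mathcal D/\mathbb R\dot{\hat q}$. So (A) and (J) do not depend on the metric.

**Theorem 3 (Rigidity and Dependence on the Metric).** *Assume (A) and (J). Then $\hat q$ is rigid. The smooth metrics on $\mathcal D$ contain two $C^1$-open sets such that $\hat q$ is strongly minimal on the first and is not strongly minimal on the second. Both sets meet every conformal class, and their union is $C^\infty$-dense.*

*Proof.* A path from $q^0$ to $q^1$ which is $W_{1,\infty}$-close to $\hat q$ can be parametrized by $t$, and then $|\dot x|\le\theta$ with $\theta$ small. Write $\pi x=\varepsilon w$ with $\|w\|=1$ and $0\le\varepsilon=O(\theta)$. Apply Lemma 3.1 with $b=0$. Since $\pi u=O(\varepsilon^2)$, relations (3.5) and (3.2) give $\|u\|^2=O(\varepsilon^3)$.

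On the other hand, (J) gives $|u|\ge c\varepsilon$ at one of the ends, while $\dot u=O(\theta)$. Hence $\|u\|^2\ge c'\varepsilon^3/\theta$ with $c'>0$ independent of $\theta$. For small $\theta$ this forces $\varepsilon=0$, and then $x=u=0$. So $\hat q$ is rigid.

Now start with any metric, and multiply its norm by a positive function equal to $\exp(x\chi(t))$ near the path, where $\chi\in C_c^\infty(0,T)$. The coordinates of Section 2 remain suitable, and $N$ and $\mathcal E$ do not change. The functional $\ell(w)$ increases by $\int\chi w$. In this way $\ell|_N$ can be made equal to any linear form.

The zero form gives $\Lambda=\mathcal E>0$ on $N\setminus0$, and a sufficiently large form makes $\Lambda$ negative somewhere. Theorem 2 provides the two open sets. Finally, if $\Lambda\ge0$, replace $\ell|_N$ by $\theta\ell|_N$ with $\theta<1$ close to 1. This is a small change of the metric, and it turns $\Lambda$ into $\theta\Lambda+(1-\theta)\mathcal E$, which is positive on $N\setminus0$. $\square$

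**Remark.** For Engel structures the study of rigidity up to the conjugate point goes back to Bryant and Hsu [9]. Theorem 3 shows that assertion (1) of [3, Theorem 5] cannot be extended to $t=T$.

**Theorem 4 (The Distance at the Conjugate Point).** *Assume (A) and $\Lambda>0$ on $N\setminus0$. Let $d$ be the distance from $q^0$ computed within a sufficiently thin tube $\mathcal O_\delta$. For every $b$, as $\varepsilon\to0+$,*
$$d\big(q^1_\varepsilon(b)\big)=T+\varepsilon\Big(\tau+\min_{w\in N}\big(\ell(w)+\mathcal E_b(w)\big)\Big)+o(\varepsilon).\tag{4.3}$$
*In particular, $d(\hat q(t))=t$ on $[0,T]$, whereas*
$$d(\hat q(T+\varepsilon))=T+(1-\kappa)\varepsilon+o(\varepsilon)$$
*with $\kappa\ge0$. Moreover, $\kappa>0$ if and only if $\ell(w)w(T)\ne0$ for some $w\in N$.*

*Proof.* Take $\delta$ as in (4.2). Theorem 1(b) gives the upper bound in (4.3), with an infimum in place of the minimum.

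Choose paths to $q^1_\varepsilon(b)$ which are minimal up to $\varepsilon^2$. They have $[q]=O(\varepsilon)$ and $\Delta\le O(\varepsilon)$. By (4.2), either $\delta r<[q]$ or $\delta r\le\Delta$, so $r=O(\varepsilon)$. Theorem 1(a) now gives the lower bound and shows that the infimum is attained.

Take $b=(1,0,0,0)$, so that $\kappa=-\min(\ell+\mathcal E_b)$. The choice $w=0$ shows that $\kappa\ge0$. If $\ell(w)w(T)$ vanishes on $N$, then each $w$ has $\ell(w)=0$ or $\mathcal E_b(w)=\mathcal E(w)$, and so $\kappa=0$.

Otherwise choose $w$ with $\ell(w)<0$ and $w(T)\ne0$. For $\theta w$ take $E_0=E_1=\theta|\ell(w)|/3$ and $E_2=0$. The left-hand side of (4.1) is $-\theta^2\gamma(T)w(T)^2+O(\theta^3)$, which is negative for small $\theta>0$. Hence $\kappa>0$. $\square$

**Remark.** These statements can be made global. Multiply the metric by a function $\ge1$ which equals 1 on $\mathcal O_{\delta/3}$ and is large on $\mathcal O_\delta\setminus\mathcal O_{2\delta/3}$. Then (4.2) persists, and admissible curves leaving the tube are longer than $T+1$. If $\kappa>0$, the conjugate point $q^1$ becomes the cut point of $\hat q$. The true distance has a corner there, although $\hat q$ is the only shortest path to $q^1$.

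## 5 Engel Structures. Examples

For an Engel structure, $n=4$ and $B(t)\ne0$. Its abnormal geodesics have corank 1 and satisfy the Strong Generalized Legendre Condition. Equations (3.1) give a closed linear system for the scalar $\xi$-components of $y_w$ and $p_w$. If $w\in N$ vanishes at an end, both components vanish there, and so $w\equiv0$. Thus at the first conjugate point $\dim N=1$, both jumps are nonzero, and (J) holds.

Consider now a left-invariant sub-Riemannian Engel structure on a Lie group. Let $f_1,f_2$ be a left-invariant orthonormal frame with $f_1$ in the abnormal direction. Then
$$[f_1,[f_1,f_2]]=\beta f_1+\alpha_0f_2+\alpha_1[f_1,f_2]$$
with constant coefficients. By [3, Example 6.1], the conjugate points are the positive zeros of the solution of
$$\ddot\zeta=\alpha_0\zeta+\alpha_1\dot\zeta,\qquad \zeta(0)=0,\quad\dot\zeta(0)=1.$$
They exist exactly when $\omega^2=-\alpha_0-\alpha_1^2/4>0$, and the first is $T=\pi/\omega$. The geodesic is strictly abnormal exactly when $\beta\ne0$ [5, Theorem 4].

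**Theorem 5 (The Threshold for Left-Invariant Engel Structures).** *Suppose that $\omega^2>0$. Put $k=|\beta/\alpha_0|$ and $\rho=e^{|\alpha_1|T/2}$. Let $R$ be the largest root of*
$$R^4-3(1+\rho)R^2+\rho=0,\tag{5.1}$$
*and put*
$$k_*=\frac{R+\rho/R}{1+\rho}.$$
*The geodesic $\exp(tf_1)$, $0\le t\le T$, is strongly minimal if $k<k_*$ and is not strongly minimal if $k>k_*$. When $\alpha_1=0$, the threshold is $k_*=\sqrt2$.*

*Proof.* Reversing the geodesic and changing the sign of $f_2$ if necessary, we may assume that $\alpha_1\ge0$ and $\beta\ge0$. The vector $V=f_2-kf_1$ satisfies
$$(\operatorname{ad}f_1)^2V=\alpha_0V+\alpha_1[f_1,V].$$
On the plane spanned by $V$ and $[f_1,V]$, the operator $\operatorname{ad}f_1$ has eigenvalues $\alpha_1/2\pm i\omega$. Hence $\exp(tf_1)$ is injective on $[0,T]$, so (A) holds. Also $e^{-T\operatorname{ad}f_1}V=-V/\rho$, which means that
$$\exp(\varepsilon V)\exp(Tf_1)\exp(\varepsilon V/\rho)=\exp(Tf_1).\tag{5.2}$$

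Take $g=f_2$ and normalize $\gamma(0)=1$. The Jacobi identity gives
$$\dot\gamma=\hat\psi\cdot[f_1,[f_2,[f_1,f_2]]]=\alpha_1\gamma .$$
Therefore $\gamma^*=\gamma(T)=\rho^2$.

We read off $N$, $\ell$ and $C$ from the three-arc paths (5.2). On the middle arc $x=\varepsilon w(t)+O(\varepsilon^2)$ in $C^1$, where $w$ is smooth, $w(0)=1$ and $w(T)=-1/\rho$. On the two short arcs the projection has velocity $(-k,1)+O(\varepsilon)$. Thus
$$\Delta=\varepsilon(1+1/\rho)\sqrt{1+k^2},\qquad E=\varepsilon(1+1/\rho)\big(\sqrt{1+k^2}+k\big)+O(\varepsilon^2).$$
By Theorem 1(a), $w$ spans $N$ and $\ell(w)=-S$, where $S=k(1+1/\rho)$.

Next apply (3.5). On the middle arc $u=O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the function $u$ runs from $-\varepsilon$ to $0$ on the first arc and from $0$ to $\varepsilon/\rho$ on the last. Hence $K(u)=O(\varepsilon^4)$ and
$$\int\gamma u^2dt=-\frac k3\varepsilon^3\big(1+\rho^2\rho^{-3}\big)+O(\varepsilon^4).$$
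It follows that $C(w)=S/3$.

Since $\Lambda(-w)=S+\mathcal E(-w)>0$, it remains to compare $\mathcal E(w)$ with $S$. We may take $E_2=0$ in (4.1), because $\gamma^*=\gamma(T)$ and $Z(h,E_1+E_2)\le Z(h,E_1)-E_2^3/24$. Write $E_0=\lambda$ and $E_1=\mu/\rho$, and put
$$\varphi(\lambda)=Z(1,\lambda)+\frac\lambda3=\frac{(3-\lambda^2)(1+\lambda^2)}{24\lambda},\qquad \varphi'(\lambda)=\frac13-\frac{(\lambda+1/\lambda)^2}8<0 .$$
Then (4.1) becomes
$$\varphi(\lambda)+\varphi(\mu)/\rho\le(\lambda+\mu/\rho-S)/3.\tag{5.3}$$

Let $S_*$ be the minimum of $\lambda+\mu/\rho$ subject to $\rho\varphi(\lambda)+\varphi(\mu)\le0$. If $\mathcal E(w)\le S$, then (5.3) shows that $S_*\le S$. If $S>S_*$, start from a pair realizing $S_*$ and increase $\lambda$ until $\lambda+\mu/\rho=S$. Inequality (5.3) is then strict, so it survives a small decrease of $\lambda$, and $\mathcal E(w)<S$. Thus $\Lambda(w)>0$ for $S<S_*$ and $\Lambda(w)<0$ for $S>S_*$.

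The minimum $S_*$ is attained with $\lambda,\mu>0$ and with equality in the constraint. The multiplier rule gives $\varphi'(\lambda)=\varphi'(\mu)$. So either $\lambda=\mu=\sqrt3$, or $\lambda=1/\mu$ and $\mu$ solves (5.1). The positive roots $R>R'$ of (5.1) satisfy $RR'=\sqrt\rho$ and $R^2+R'^2=3(1+\rho)$. The three candidates for $\rho S_*$ are therefore
$$R+\sqrt\rho\,R',\qquad R'+\sqrt\rho\,R,\qquad \sqrt3\,(1+\rho).$$
The first does not exceed the second because $\rho\ge1$. It does not exceed the third by the Cauchy–Schwarz inequality. Hence $\rho S_*=R+\rho/R$, and Theorem 2 completes the proof. For $\rho=1$ we have $R=1+\sqrt2$ and $k_*=\sqrt2$. $\square$

**Example 5.1.** On $SO(3)\times\mathbb R$ consider the frame of [1, Section 1.5],
$$X_1=\big((T_1+T_2)\oplus2\big)/\sqrt2,\qquad X_2=(T_1\oplus1)/\sqrt2,$$
where $T_1,T_2,T_3$ is the standard basis of $\mathfrak{so}(3)$. It satisfies $[X_1,[X_1,X_2]]=X_1/2-X_2$. Declare $X_1$ and $cX_2$ orthonormal, where $c>0$. Then $T=\pi$, $\rho=1$ and $k=c/2$.

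The path $\exp(tX_1)$, $0\le t\le\pi$, is rigid and strictly abnormal for every $c$. It is strongly minimal for $c<2\sqrt2$, and in particular for the metric $c=1$ used in [1]. For these $c$ the local distance along the geodesic has a corner at $t=\pi$, by Theorem 4. For $c>2\sqrt2$ the same path is not strongly minimal.

## 6 Proof of Theorem 1

The assertion about $\Delta$ follows from Lemma 3.2(1). Parts (a) and (b) follow the usual pattern of a lower bound and a recovery construction in $\Gamma$-convergence.

**Proof of (a).** We omit the index $j$ on $\varepsilon$ and on the path. Define $w_j\in N$ by $\pi x=\varepsilon w_j$, and put $u=x-X_{\varepsilon w_j}(t)$. Passing to a subsequence, we have $w_j\to w$ and $E/\varepsilon\to e$.

We first estimate $u$. By (2.2), $X_{\varepsilon w_j}(t(s))=\varepsilon w_j(s)+O(\varepsilon^2)$, so $\pi u=O(\varepsilon^2)$. Also $u(0)=O(\varepsilon)$ and $\|\dot u\|=O(\varepsilon^{1/2})$, whence
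$$\|u\|_\infty^2\le u(0)^2+2\|u\|\|\dot u\|=O(\varepsilon^2+\varepsilon^{1/2}\|u\|).$$
Since $\int|\gamma(t)\dot t-\gamma(s)|\,ds=O(\varepsilon)$, we get
$$\int\gamma(t)u^2dt+K(u)=Q(u)+O(\varepsilon^3+\varepsilon^{3/2}\|u\|).$$
The left-hand side of (3.5), written for $b_j$ and $w_j$, is zero. Lemma 3.1 and (3.2) now give $\|u\|^2=O(\varepsilon^3+\varepsilon^{3/2}\|u\|)$, that is,
$$\|u\|=O(\varepsilon^{3/2}).\tag{6.1}$$
In particular, $x/\varepsilon\to w$ in $L_2$.

Next we separate the weak limit of $\varepsilon^{-3/2}u$ from the part which may concentrate. Along a subsequence, $\varepsilon^{-3/2}u$ converges weakly to some $u_*$. The estimate of $y_u(T)$ in Lemma 3.1 shows that $u_*\in H$. Fix $\phi\in C_c^\infty(0,T)$ and put $v=u-\varepsilon^{3/2}\phi(t)$. As $\gamma(t)\phi(t)\dot t\to\gamma\phi$ in $L_2$,
$$\varepsilon^{-3}\Big(\int\gamma(t)(u^2-v^2)\,dt+K(u)\Big)\to Q(u_*)-\int_0^T\gamma(u_*-\phi)^2 .$$
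Since $Q(u_*)\ge0$, formula (3.5) yields
$$C_b(w)+\limsup\ \varepsilon^{-3}\int\gamma(t)v^2dt\le\gamma^*\|u_*-\phi\|^2.\tag{6.2}$$

Consider the plane curve $(t,v)$. Its end heights are $-\varepsilon w(0)+o(\varepsilon)$ and $\varepsilon(\bar x-w(T))+o(\varepsilon)$. We have $\dot v=\dot x+O(\varepsilon)$, so its speed differs from $\nu$ by $O(\varepsilon|\dot x|+\varepsilon^2)$. By (2.2) its excess is therefore $\varepsilon e+o(\varepsilon)$.

Divide $[0,T]$ into $J$ equal intervals. By (6.1), the $i$-th of them contains a point $s_i$ with $v(s_i)^2=O(J\varepsilon^3)$. Cut the curve at these points, and join each new end to the axis $v=0$ by a vertical segment. This does not change the integrals of $v^2dt$. For fixed $J$ it adds only $o(\varepsilon)$ to the total excess.

Replace $\gamma(t)$ by $\gamma(0)$ on the first piece, by $\gamma(T)$ on the last, and by $\gamma(s_i)$ on the piece between $s_i$ and $s_{i+1}$. The total error is $O((1/J+\varepsilon)\varepsilon^3)$, with a constant independent of $J$.

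Let $\varepsilon E_0$ and $\varepsilon E_1$ be the excesses of the first and last pieces, and $\varepsilon E_2$ the sum of the others. Then $E_0+E_1+E_2\to e$. Apply Lemma 2.1 to each piece. Since a sum of cubes of nonnegative numbers is at most the cube of their sum,
$$\varepsilon^{-3}\int\gamma(t)v^2dt\ge\gamma(0)Z\Big(\frac{v(0)}\varepsilon,E_0\Big)+\gamma(T)Z\Big(\frac{v(T)}\varepsilon,E_1\Big)-\frac{\gamma^*}{24}E_2^3-O(1/J+\varepsilon).$$

By (6.2) and the lower semicontinuity of $Z$, the minimum of the left-hand side of (4.1) over the compact simplex $E_0+E_1+E_2=e$ is at most
$$\gamma^*\|u_*-\phi\|^2+O(1/J).$$
Let $J\to\infty$ and then $\phi\to u_*$ in $L_2$. The minimum is nonpositive, so $e\ge\mathcal E_b(w)$.

**Proof of (b).** Take a triple realizing $\mathcal E_b(w)$ and increase $E_2$ slightly, so that (4.1) becomes strict while the sum stays below $e'$. By Lemma 2.1 there are three Lipschitzian plane curves, possibly reduced to points: $c_0$ going from height $-w(0)$ to the axis, $c_1$ going from the axis to height $\bar x-w(T)$, and $c_2$ with both ends on the axis. We can choose them, together with a point $t_*\in(0,T)$, so that their total excess $e$ is less than $e'$ and
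$$G:=C_b(w)+\gamma(0)\int_{c_0}v^2dt+\gamma(T)\int_{c_1}v^2dt+\gamma(t_*)\int_{c_2}v^2dt<0 .$$

Shrink the three curves by the factor $\varepsilon$. Translate them horizontally so that $c_0$ starts at $t=0$, $c_2$ starts at $t=t_*$, and $c_1$ ends at $t=T+\varepsilon\tau$. Connect them, in the order $c_0,c_2,c_1$, by segments of the axis. Add a final vertical segment of length $O(\varepsilon^2)$ to make the last height exactly $\varepsilon\bar x-X_{\varepsilon w}(T+\varepsilon\tau)$. Parametrize the resulting curve $(t,v)$ by $[0,T]$ with constant speed. Its excess is $\varepsilon e+O(\varepsilon^2)$. The function $v$ is $O(\varepsilon)$ and vanishes outside arcs of total length $O(\varepsilon)$.

Choose $\phi\in H\cap C_c^\infty(0,T)$ with $Q(\phi)>0$. Any nonzero function of this space supported in a short enough interval will do, since $K(\phi)=O(\|\phi\|_{L_1}^2)$. Fix $\lambda_0>0$ with $G+\lambda_0^2Q(\phi)>0$. For $0\le\lambda\le\lambda_0$ and $\mu\in\mathbb R^{n-3}$ with $|\mu|\le\varepsilon$, consider the path with projection $(t,x)$, where
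$$x=X_{\varepsilon w}(t)+u,\qquad u=v+\varepsilon^{3/2}\lambda\phi(t)+\sum\mu_i\phi_i(t).$$
This projection runs from $(0,0)$ to $(T+\varepsilon\tau,\varepsilon\bar x)$. It remains to adjust $\xi(T)$ and $z(T)$.

For $\mu=0$ we have $\|u\|=O(\varepsilon^{3/2})$ and $\int Bu\,dt=\int Bv\,dt=O(\varepsilon^2)$. By (3.3) and (3.4), $\xi(T)=O(\varepsilon^2)$. Along all the paths considered, $F_x=B+O(\varepsilon)$ and $F_y=O(\varepsilon)$. The variational equation therefore gives $\partial\xi(T)/\partial\mu=I+O(\varepsilon)$. By the contraction principle, the equation $\xi(T)=\varepsilon^2\bar\xi$ has a solution $\mu=O(\varepsilon^2)$ which depends continuously on $\lambda$.

For this $\mu$ and fixed $\lambda$, the functions $\varepsilon^{-3/2}u$ converge weakly to $\lambda\phi$, and
$$\int\gamma(t)u^2dt=\int\gamma(t)v^2dt+\varepsilon^3\lambda^2\int_0^T\gamma\phi^2+o(\varepsilon^3).$$
Thus (3.5) becomes
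$$z(T)-\varepsilon^3\bar z=\varepsilon^3\big(G+\lambda^2Q(\phi)+o(1)\big).$$
For small $\varepsilon$ this is negative at $\lambda=0$ and positive at $\lambda=\lambda_0$. For some intermediate $\lambda$ the path ends exactly at $q^1_\varepsilon(b)$.

Finally, $\dot x=\dot v+O(\varepsilon)$, so $E(q_\varepsilon)=\varepsilon e+o(\varepsilon)$ by the comparison of speeds used in (a). Also $x=\varepsilon w(t)+v+O(\varepsilon^{3/2})$. After returning to the parametrization of Section 2, this gives $x_\varepsilon/\varepsilon\to w$ in $L_2$. $\square$
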